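# The Maximum Number of Nondegenerate Coexistence Equilibria of the Networked Bivirus SIS Model Is of Order $3^n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper counts the coexistence equilibria of the networked competitive bivirus susceptible-infected-susceptible (SIS) model on $n$ nodes, with directed, strongly connected layers and heterogeneous rates. We show that the model has at most $3^n-2^{n+1}+1$ nondegenerate coexistence equilibria. Our main result is that this bound is attained up to a constant factor: for every $n\ge 9$ and any healing rates, there is a nonempty open set of infection rates for which the model has at least $3^{n-8}$ nondegenerate coexistence equilibria. Both results hold in discrete and in continuous time. Equilibria are counted regardless of stability, and those that we construct are unstable.

## I. Introduction

A single SIS virus on a strongly connected network has at most one endemic equilibrium [1]. Two competing viruses behave differently. Their long-run state can depend on the initial condition, and they can share the population at a coexistence equilibrium. Competitive bivirus models have been studied in continuous time in [2]–[5], and in discrete time in [6], [7].

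The disease-free and single-virus equilibria of these models are well understood, but much less is known about coexistence equilibria. Conditions for their existence appear in [5], [7], [8]. Ye, Anderson and Liu [5] proved that generically there are finitely many, and treated two-node networks completely. The work closest to ours is that of Anderson and Ye [9]. They used the Poincaré–Hopf theorem to obtain lower bounds from the stability of the single-virus equilibria. They also exhibited a four-node network, made of two weakly coupled bistable pairs, with seven coexistence equilibria. Gracy, Liu, Başar and Uribe [7] list the counting of coexistence equilibria first among their open problems.

These works do not determine how many coexistence equilibria $n$ nodes can support. Bézout's theorem, applied to the $2n$ quadratic equilibrium equations, allows $4^n$. Weakly coupling $n/2$ bistable pairs offers only $3^{n/2}$ combinations. Related counts have been made for mass-action networks [10], and a sharp one is known for Lotka–Volterra systems with higher-order interactions [11]. The difficulty in the bivirus model is that its interactions are only pairwise, its rates are nonnegative, and only positive solutions count.

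The contributions of this paper are as follows.

i) We show that there are at most $3^n-2^{n+1}+1$ nondegenerate coexistence equilibria; see Theorem 1.

ii) We construct a two-node cell on which two affine constraints, with coefficients of either sign, have nine positive solutions that are arbitrarily close together; see Proposition 1.

iii) For $n\ge9$, we connect such cells into a network with positive rates that has at least $3^{n-8}$ nondegenerate coexistence equilibria; see Theorem 2.

The maximum number of nondegenerate coexistence equilibria is therefore $\Theta(3^n)$. In iii), negative coefficients are removed by adding a multiple of a sum that is constant on a hyperplane. This device is adapted from Smale [12].

### Paper Outline

Section II presents the model and the questions. Section III proves the upper bound. Section IV constructs the cell, and Section V proves the lower bound. Section VI gives a numerical illustration, and Section VII concludes.

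### Notations and Preliminaries

We write $[n]=\{1,\dots,n\}$, and $a\gg b$ if $a_i>b_i$ for every $i$. The entrywise product of vectors is $a\circ b$. We set $Q_\rho=(-\rho,\rho)^2$. For a scalar affine function $U$, $\|U\|$ is the sum of the absolute values of its coefficients, including the constant term.

A solution of a smooth system with as many equations as unknowns is *regular* if the Jacobian there is nonsingular. Regular solutions are isolated and persist under small perturbations. Regularity is unaffected by changing coordinates, multiplying an equation by a nonvanishing function, or adding smooth multiples of other equations to it. It is also unaffected by eliminating unknowns through a subsystem that is regular in those unknowns.

## II. Problem Formulation

### A. Model

Let $x_i$ and $y_i$ be the fractions of node $i\in[n]$ infected with virus 1 and virus 2, and let $s_i=1-x_i-y_i$. Virus $\ell$ has infection matrix $B^\ell=[\beta^\ell_{ij}]$ and healing matrix $D^\ell=\operatorname{diag}(\delta_i^\ell)$. The continuous-time model is

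$$\dot x=s\circ B^1x-D^1x,\qquad \dot y=s\circ B^2y-D^2y. \tag{1}$$

The discrete-time model of [6], [7], with sampling period $h>0$, is

$$\begin{aligned}x(k+1)&=x(k)+h\big(s(k)\circ B^1x(k)-D^1x(k)\big),\\ y(k+1)&=y(k)+h\big(s(k)\circ B^2y(k)-D^2y(k)\big).\end{aligned}\tag{2}$$

### B. Assumptions

We use the following assumptions from [7].

**Assumption 1.** For all $i,j,\ell$, we have $\delta_i^\ell>0$ and $\beta_{ij}^\ell\ge0$.

**Assumption 2.** The matrices $B^1$ and $B^2$ are irreducible.

**Assumption 3.** For all $i,\ell$, we have $h\delta_i^\ell+h\sum_j(\beta^1_{ij}+\beta^2_{ij})\le1$.

A state is *interior* if $x,y,s\gg\mathbf 0$. A *coexistence equilibrium* is an interior equilibrium. An equilibrium is *nondegenerate* if the Jacobian of (1) there is nonsingular, or equivalently if $1$ is not an eigenvalue of the Jacobian of (2). For almost all parameter values, every coexistence equilibrium is nondegenerate [9, Theorem 3.1]. Special parameter values can give a continuum of equilibria [5], so nondegeneracy is the natural restriction when counting.

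### C. Technical preliminaries

Let $R^\ell=(D^\ell)^{-1}B^\ell$. Systems (1) and (2) have the same equilibria, namely the solutions of

$$s\circ R^1x-x=\mathbf 0,\qquad s\circ R^2y-y=\mathbf 0. \tag{3}$$

At an interior state, define $\xi_i=x_i/s_i$ and $\eta_i=y_i/s_i$. The nondegenerate coexistence equilibria are exactly the regular interior solutions of

$$\xi=R^1x,\qquad \eta=R^2y. \tag{4}$$

We need two standard facts from algebraic geometry. The degree of an algebraic subset of $\mathbb C^N$ is the sum of the degrees of its irreducible components, so it bounds the number of isolated points.

* **(F1)** [13] For algebraic sets $Z$ and $Z'$, we have $\deg(Z\times Z')=\deg Z\cdot\deg Z'$. If they lie in the same space, then $\deg(Z\cap Z')\le\deg Z\cdot\deg Z'$.
* **(F2)** [14] A projection of a constructible set is constructible. A constructible subset of $\mathbb C^N$ with nonempty Euclidean interior contains the complement of a hypersurface, and hence a dense subset of $\mathbb R^N$.

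We also need the response of a single node to its inputs.

**Lemma 1.** *Let $\xi,\theta,d>0$. The scalar equations $x/s=\xi$ and $y/s=\theta y+d$, with $s=1-x-y$, have exactly one interior solution, and it is regular.*

*Proof:* The first equation gives $x=\xi(1-y)/(1+\xi)$ and $s=(1-y)/(1+\xi)$. This state is interior exactly when $0<y<1$. The second equation becomes
$$\theta y^2+(1+\xi+d-\theta)y-d=0.$$
This quadratic is negative at $0$ and positive at $1$. It therefore has exactly one root in $(0,1)$, and that root is simple. $\square$

### D. Problem Statements

Let $N(n)$ be the largest number of nondegenerate coexistence equilibria of system (2), over all parameters satisfying Assumptions 1–3. We ask:

i) What upper bound on $N(n)$ follows from the structure of the equilibrium equations?

ii) How closely can a network with nonnegative rates approach this bound?

## III. System (2) Has Fewer Than $3^n$ Nondegenerate Coexistence Equilibria

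Each node contributes two quadratic equations, but together they define a surface of degree only three. This gives the following result.

**Theorem 1.** *Consider system (1) or (2) under Assumption 1. There are at most $3^n-2^{n+1}+1$ nondegenerate coexistence equilibria.*

*Proof:* Let
$$\mathcal S=\{(x,y,\xi,\eta)\in\mathbb C^4:\ x=s\xi,\ y=s\eta\},\qquad s=1-x-y.$$
On $\mathcal S$ we have $s(1+\xi+\eta)=1$. Hence $\mathcal S$ is the graph of the map $(\xi,\eta)\mapsto(\xi,\eta)/(1+\xi+\eta)$, and is an irreducible surface.

A generic affine plane in $\mathbb C^4$ can be written as $(\xi,\eta,1)^\top=Mz$. Here $z=(x,y,s)^\top$, and $M$ is a $3\times3$ matrix with last row $(1,1,1)$ and distinct eigenvalues. A point of $\mathcal S$ on this plane satisfies $Mz=z/s$. Thus $z$ is an eigenvector of $M$ whose entries sum to $1$, and there are at most three such vectors. It follows that $\deg\mathcal S\le3$.

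The complex solutions of (3) correspond to the points of $\mathcal S^n$ on the linear space (4). By (F1), at most $3^n$ of them are isolated, for any $R^1,R^2$.

We next discount the solutions in which a virus is absent. Let $\mathcal G$ be the set of complex pairs $(R^1,R^2)$ for which (3) has at least $2^{n+1}-1$ regular solutions with $x=\mathbf 0$ or $y=\mathbf 0$. By (F2), $\mathcal G$ is constructible.

For $(R^1,R^2)=(2I,3I)$ the nodes decouple. Each has the solutions $(0,0)$, $(\tfrac12,0)$ and $(0,\tfrac23)$. The corresponding Jacobians are triangular, with diagonals $(1,2)$, $(-1,\tfrac12)$ and $(-\tfrac13,-2)$. We obtain $2^n$ regular solutions with $y=\mathbf 0$ and $2^n$ with $x=\mathbf 0$, and only the origin is counted twice. By the implicit function theorem applied to the single-virus equations, they persist within these subspaces under small complex perturbations. Hence $\mathcal G$ has nonempty interior, and by (F2) it contains a dense set of real pairs.

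Now suppose that a system has $N$ nondegenerate coexistence equilibria. They persist under a small real perturbation that places $(R^1,R^2)$ in $\mathcal G$. Therefore $N+2^{n+1}-1\le3^n$. $\square$

## IV. Analysis of a Two-Node Cell

A *cell* consists of two nodes, labelled 1 and 2, that are driven by an input $u\in Q_1$ according to

$$\begin{aligned}\xi_1&=\bar\xi_1(1+u_1),&\qquad \eta_1&=\theta_1y_1+\theta_2,\\ \xi_2&=\bar\xi_2(1+u_2),& \eta_2&=\theta_3y_2+\theta_4y_1+\theta_5.\end{aligned}\tag{5}$$

The constants $\bar\xi_1,\bar\xi_2,\theta_1,\dots,\theta_5$ are positive. Applying Lemma 1 to node 1 and then to node 2 shows that (5) has a unique interior solution $(x(u),y(u))$. This solution is regular, and so depends smoothly on $u$.

The aim of this section is the following result.

**Proposition 1.** *For every $\rho\in(0,1)$, there are a cell and an affine map $L:\mathbb R^2\times\mathbb R^2\to\mathbb R^2$ such that*
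$$\Psi(u):=L(x(u),u)$$
*has nine regular zeros in $Q_\rho$.*

Nine is the largest number permitted by the degree of $\mathcal S^2$. We start from a configuration in which all nine solutions coincide, and then separate them.

Let $\sigma$ be a scalar variable and let $K=\sigma(\sigma-1)$. Define
$$P_*=\frac{2}{3^{12}}(2\sigma-3)^9,\qquad G_*=\sigma^3+54\sigma-54,$$
$$b_*=\frac{162}{13},\qquad E_*=\frac{3}{13^3}(190\sigma-177).$$
Multiplying out verifies the identities

$$3^{12}(P_*-K^3)=G_*C_1, \tag{6}$$

$$3^{12}\,13^2\,(P_*+E_*\sigma K^2)=(G_*-b_*K)\,C_2, \tag{7}$$

where
$$\begin{aligned}C_1={}&1024\sigma^6-13824\sigma^5+27648\sigma^4-19953\sigma^3\\&+8019\sigma^2-3645\sigma+729,\\ C_2={}&173056\sigma^6-179712\sigma^5+276480\sigma^4-1025406\sigma^3\\&+1219617\sigma^2-587574\sigma+123201.\end{aligned}$$

The next lemma shows that both divisibility relations survive any small perturbation of $P_*$. We write $P_9$ for the leading coefficient of a polynomial $P$ of degree nine.

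**Lemma 2.** *Let $P$ be a real polynomial of degree nine that is sufficiently close to $P_*$. There are a real monic cubic $G$, a real number $b$, and a real polynomial $E$ of degree at most one, such that*
$$G\mid P-K^3,\qquad (G-bK)\mid P+E\sigma K^2. \tag{8}$$
*Moreover, $(G,b,E)\to(G_*,b_*,E_*)$ as $P\to P_*$.*

*Proof:* By Eisenstein's criterion at the prime 2, $G_*$ is irreducible over $\mathbb Q$. By (6), its three roots are roots of $P_*-K^3$. If one of them were a multiple root, then $P_*'/P_*=3K'/K$ would hold there. This equation reduces to $2\sigma^2+2\sigma-3=0$, which contradicts irreducibility.

The three roots therefore continue to simple roots of $P-K^3$. Let $G$ be the monic cubic with these roots. It is real, it tends to $G_*$, and it is coprime to $K$.

For any real $b$, the monic cubic $H_b=G-bK$ is coprime to $K$. Hence there is a unique polynomial $E_b$ of degree at most two with $H_b\mid P+E_b\sigma K^2$, and it depends continuously on $(P,G,b)$. Let $e(b)$ be its coefficient of $\sigma^2$. We need a zero of $e$ near $b_*$.

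The number $e(b)$ is the sum of the residues of $E_b/H_b$ at the roots of $H_b$. At those roots, $E_b/H_b$ and $-P/(\sigma K^2H_b)$ have the same residues. The residue theorem then gives
$$e(b)=\sum_{z\in\{0,1,\infty\}}\operatorname*{Res}_{\sigma=z}\frac{P}{\sigma K^2H_b}.$$
Substitute the identity
$$\frac1{H_b}=\frac1G+\frac{bK}{G^2}+\frac{b^2K^2}{G^3}+\frac{b^3K^3}{G^3H_b}.$$
The last term produces $b^3P(\sigma-1)/(G^3H_b)$. This function has no pole at $0$ or $1$ and is $O(\sigma^{-2})$ at infinity, so it contributes nothing.

Consequently, $e$ is a polynomial in $b$ of degree at most two, with coefficients continuous in $(P,G)$. Its coefficient of $b^2$ is $P(0)/G(0)^3-P_9$. At $P=P_*$ this equals $2\cdot3^{-12}(\tfrac18-512)$, which is nonzero.

At $P=P_*$, identity (6) gives $E_0=1-\sigma$, so $e(0)=0$. Identity (7) gives $E_{b_*}=E_*$, so $e(b_*)=0$. Thus $b_*$ is a simple root of the real quadratic $e$, and it continues to a real root $b$ for $P$ near $P_*$. Take $E=E_b$. $\square$

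*Proof of Proposition 1:* Take $P$ close to $P_*$ with nine distinct real roots. These roots are close to $3/2$. Let $G,b,E$ be as in Lemma 2, and put $H=G-bK$. Below, *limit* refers to $P\to P_*$.

**Step 1: a scalar equation with nine roots.** Define $f=G/K$ and $m=E/(\sigma-1)$, and define $g$ by

$$\frac1f+\frac{m}{f-b}-g=-\frac{bP}{KGH}. \tag{9}$$

Let $\mathcal W$ be the space of real polynomials of degree at most three divided by $K$. Its elements are the functions
$$w=w_0+w_1\sigma+\frac{w_2}{\sigma}+\frac{w_3}{\sigma-1}.$$
Clearly $f\in\mathcal W$. We claim that $g\in\mathcal W$ as well. By (9),
$$KGH\,g=K^2H+E\sigma KG+bP.$$
The right side has degree nine. It is congruent to $b(P-K^3)$ modulo $G$, and to $b(P+E\sigma K^2)$ modulo $H$. By (8) it is divisible by both $G$ and $H$. These cubics are coprime, because $G-H=bK$ and $G$ is coprime to $K$. This proves the claim.

The functions $1/f=K/G$ and $m/(f-b)=E\sigma/H$ have no poles at $0$, $1$ or $\infty$. Hence (9) gives
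$$(g_1,g_2,g_3)=b\Big(P_9,\ -\frac{P(0)}{G(0)^2},\ \frac{P(1)}{G(1)^2}\Big).$$
In the limit,
$$(f_1,f_2,f_3)=(1,54,1),\qquad (g_1,g_2,g_3)=\frac{2b_*}{3^{12}}\Big(512,\frac{27}4,-1\Big).$$

We now choose $\lambda$ and $\mu$ so that both $w=f$ and $w=g$ satisfy

$$w_1=\lambda w_2-\mu w_3. \tag{10}$$

In the limit, these two linear equations read $1=54\lambda-\mu$ and $512=\frac{27}4\lambda+\mu$. They have the unique solution $(\lambda,\mu)=(76/9,\,455)$. For $P$ near $P_*$ there is therefore a unique solution, and it is close to this one.

**Step 2: node 1.** Use $\sigma=1/(\lambda s_1)$ and $y_1$ as coordinates for node 1, and impose

$$\eta_1=\lambda y_1+\lambda/\mu. \tag{11}$$

Since $\eta_1=\lambda\sigma y_1$, equation (11) defines the curve
$$y_1=\frac1{\mu(\sigma-1)},\qquad x_1=1-\frac1{\lambda\sigma}-\frac1{\mu(\sigma-1)}.$$
Along this curve,
$$\xi_1=\lambda\sigma x_1=\lambda\sigma-1-\frac\lambda\mu-\frac{\lambda}{\mu(\sigma-1)}.$$

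The functions $1,x_1,\xi_1$ are linearly independent elements of $\mathcal W$, and each satisfies (10). They therefore span the three-dimensional subspace defined by (10). Hence there are affine functions $\hat f$ and $\hat g$ such that, along the curve,
$$f=\hat f(x_1,\xi_1),\qquad g=\hat g(x_1,\xi_1).$$
Also $m=m_0+m_1y_1$, where $m_0=E'$ and $m_1=\mu E(1)$. Both constants are positive, since $E_*'>0$ and $E_*(1)>0$.

**Step 3: node 2.** For a small $\varepsilon>0$, impose the further equations

$$\eta_2=(b/\varepsilon)y_2+m_1y_1+m_0, \tag{12}$$

$$\varepsilon\xi_2=\hat f(x_1,\xi_1),\qquad (1-x_2)/\varepsilon=\hat g(x_1,\xi_1). \tag{13}$$

Introduce coordinates $T$ and $Y$ for node 2 by $s_2=\varepsilon/T$ and $y_2=\varepsilon Y$. Then $x_2=1-\varepsilon(Y+1/T)$, and (12)–(13) become
$$(T-b)Y=m_0+m_1y_1,\qquad T-\varepsilon(TY+1)=\hat f,\qquad Y+\frac1T=\hat g.$$
Together with (11), this is a system in $(\sigma,y_1,T,Y)$ that extends smoothly to $\varepsilon=0$.

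Set $\varepsilon=0$. Eliminating $y_1$, then $T=f(\sigma)$, and then $Y=m/(f-b)$ leaves one equation, which says that the left side of (9) vanishes. In the limit, at $\sigma=3/2$, we have

$$s_1=\frac3{38},\qquad y_1=\frac2{455},\qquad T=\frac{81}2>b_*,\qquad Y=\frac{16}{1521}. \tag{14}$$

So the eliminations are regular near this point, and $KGH$ does not vanish there. The nine simple roots of $P$ thus give nine regular solutions, all of which tend to (14) as $P\to P_*$.

Fix $P$ sufficiently close to $P_*$, and then take $\varepsilon>0$ sufficiently small. The nine solutions persist and remain regular. By (14), they are interior states.

Let $\bar\xi_1$ be the value of $x_1/s_1$ at (14), and let $\bar\xi_2=81/(2\varepsilon)$. These constants and (11)–(12) define a cell. At the nine solutions, the inputs $u_\nu=\xi_\nu/\bar\xi_\nu-1$, $\nu=1,2$, can be made as small as we wish, so we may assume that $u\in Q_\rho$. The nine inputs are distinct, because an input determines the state of the cell.

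Finally, after substituting $\xi_\nu=\bar\xi_\nu(1+u_\nu)$, equations (13) take the form $L(x,u)=0$ with $L$ affine. Eliminating the state through the regular system (5) shows that the nine inputs are regular zeros of $\Psi$. $\square$

## V. Existence of $3^{n-8}$ Coexistence Equilibria

We now state the main result.

**Theorem 2.** *Let $n\ge9$ and $r=\lfloor(n-7)/2\rfloor$, and let $D^1,D^2$ be any positive diagonal matrices. There is a nonempty open set of pairs $(B^1,B^2)$ of entrywise positive matrices for which system (1), and system (2) for every $h>0$, have at least $9^r\ge3^{n-8}$ nondegenerate coexistence equilibria. Each such pair satisfies Assumptions 1 and 2, and satisfies Assumption 3 for all sufficiently small $h$.*

The idea is to use the output $\Psi$ of each cell as the input of the next, so that the numbers of solutions multiply. The zeros in Proposition 1 can be arbitrarily close together, so the links between cells can be weak. Weak links of either sign can then be absorbed into positive rates.

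*Proof:* Let $\omega=1/(2n)$.

**Step 1: a cascade of cells.** Put $\rho_1=\omega/8$. For $j=1,\dots,r$ in turn, apply Proposition 1 with $\rho=\rho_j$. This gives cell $j$, with constants $\bar\xi^j_1,\bar\xi^j_2,\theta^j_1,\dots,\theta^j_5$ and maps $L_j,\Psi_j$.

Multiply $L_j$ by a small positive number so that each of its two components has norm at most $\omega$. This does not change the regular zeros of $\Psi_j$. By the inverse function theorem, we can then choose $\rho_{j+1}\in(0,1)$ such that $\Psi_j(u)=v$ has at least nine regular solutions $u\in Q_{\rho_j}$ for every $v\in Q_{\rho_{j+1}}$.

Consider the system

$$u^{j+1}=\Psi_j(u^j)\quad(j\in[r]),\qquad u^{r+1}=0. \tag{15}$$

Solving backwards from $j=r$, we have at least nine choices at each stage. Hence (15) has at least $9^r$ solutions with $u^j\in Q_{\rho_j}$ for all $j$. They are regular, because the Jacobian is block triangular with nonsingular diagonal blocks.

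**Step 2: removal of negative coefficients.** The network has the following nodes:

* the $2r$ cell nodes $(j,1)$ and $(j,2)$, for $j\in[r]$;
* three pairs $(p_\nu,q_\nu)$, for $\nu=0,1,2$;
* a node $o$ and, if $n$ is even, a copy $o'$.

There are $n$ nodes in total. Let $V$ consist of the cell nodes together with $p_1$ and $p_2$.

Define affine functions of $(x_i)_{i\in V}$ recursively by
$$U^1_\nu=\frac\omega2\Big(x_{p_\nu}-\frac14\Big)\quad(\nu=1,2),\qquad U^{j+1}=L_j\big((x_{(j,1)},x_{(j,2)}),U^j\big).$$
We have $\|U^1_\nu\|\le\omega$ and $\|U_\nu^{j+1}\|\le\omega\max\{1,\|U^j_1\|,\|U^j_2\|\}$. By induction, $\|U^j_\nu\|\le\omega$ for all $j$ and $\nu$.

Let
$$\Lambda(x)=2x_{p_0}+\omega\sum_{i\in V}x_i.$$
To an affine function $U=c+\sum_{i\in V}c_ix_i$ with $\|U\|\le\omega$, associate the linear form
$$\langle U\rangle=(1+c)\Lambda+\sum_{i\in V}c_ix_i.$$
Its coefficient of $x_{p_0}$ is positive. For $i\in V$, its coefficient of $x_i$ is at least $\omega-\omega|c|-|c_i|\ge0$. Thus $\langle U\rangle$ has nonnegative coefficients, and

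$$\langle U\rangle=1+U+(1+c)(\Lambda-1). \tag{16}$$

Define nonnegative matrices $R^1$ and $R^2$ row by row as follows.

| Node $i$ | $(R^1x)_i$ | $(R^2y)_i$ |
|---|---|---|
| $p_\nu$, $\nu=0,1,2$ | $2x_{p_\nu}$ | $2y_{q_\nu}$ |
| $q_0$ | $4x_{p_0}+\Lambda$ | $4y_{q_0}$ |
| $q_\nu$, $\nu=1,2$ | $4x_{p_\nu}+\langle U^{r+1}_\nu\rangle$ | $4y_{q_\nu}$ |
| $o$, $o'$ | $\Lambda$ | $3y_i$ |
| $(j,1)$ | $\bar\xi^j_1\langle U^j_1\rangle$ | $\theta^j_1y_{(j,1)}+3\theta^j_2y_o$ |
| $(j,2)$ | $\bar\xi^j_2\langle U^j_2\rangle$ | $\theta^j_3y_{(j,2)}+\theta^j_4y_{(j,1)}+3\theta^j_5y_o$ |

**Step 3: the equilibria.** We solve (4) at interior states, starting with a pair $(p,q)=(p_\nu,q_\nu)$. Dividing the virus-1 equation at $p$ by $x_p$ gives $s_p=1/2$. Dividing the virus-2 equation at $q$ by $y_q$ gives $s_q=1/4$. The virus-2 equation at $p$ then gives $y_p=y_q$. These three equations are equivalent to

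$$y_p=y_q=\tfrac12-x_p,\qquad x_q=x_p+\tfrac14. \tag{17}$$

The pair is interior exactly when $0<x_p<1/2$. By (17), $\xi_q=4x_p+1$. The virus-1 equations at $q_0,q_1,q_2$ therefore reduce to
$$\Lambda=1,\qquad\langle U^{r+1}_1\rangle=\langle U^{r+1}_2\rangle=1.$$
In view of (16), they are equivalent to $\Lambda=1$ and $U^{r+1}=0$.

At node $o$, the virus-2 equation gives $s_o=1/3$. Since $\Lambda=1$, the virus-1 equation gives $x_o=1/3$, and so $3y_o=1$. The same holds at $o'$.

Using (16) again, the equations at the nodes of cell $j$ become exactly (5), with input $u^j=U^j$. Eliminating the states of the cells in order gives $u^{j+1}=\Psi_j(u^j)$. What remains is system (15), together with

$$x_{p_\nu}=\frac14+\frac{2u^1_\nu}{\omega}\quad(\nu=1,2),\qquad x_{p_0}=\frac12\Big(1-\omega\sum_{i\in V}x_i\Big). \tag{18}$$

Conversely, take any of the $9^r$ solutions from Step 1. Define a state by (5), (17) and (18), with $x_i=y_i=1/3$ at $o$ and $o'$. Since $|u^1_\nu|<\omega/8$, we have $x_{p_1},x_{p_2}\in(0,\tfrac12)$. Since $\omega|V|<\tfrac12$, we have $x_{p_0}\in(\tfrac14,\tfrac12)$. The state is therefore interior, and it solves (4).

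Different solutions of (15) have different $u^1$, so they give different states. The reduction used only division by positive quantities, addition of multiples of other equations, and elimination through regular subsystems. Hence these $9^r$ solutions of (4) are regular.

**Step 4: strong connectivity.** The $9^r$ solutions persist, and remain distinct, regular and interior, for all pairs of matrices in a neighborhood of $(R^1,R^2)$. Because $R^1$ and $R^2$ are nonnegative, the entrywise positive pairs in this neighborhood form a nonempty open set. Multiplying these matrices on the left by $D^1$ and $D^2$, respectively, gives the required pairs $(B^1,B^2)$. Positive matrices are irreducible, and (4) does not involve $h$. This completes the proof. $\square$

Theorems 1 and 2 together answer the questions of Section II-D.

**Corollary 1.** *For every $n\ge9$,*
$$3^{n-8}\le N(n)\le3^n-2^{n+1}+1.$$
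*The same bounds hold for system (1) under Assumptions 1 and 2.*

**Remark 1 (Stability).** The equilibria constructed above are unstable, provided that the perturbation in Step 4 is small enough. After the sign of $y$ is changed, the Jacobian of (1) has nonnegative off-diagonal entries. Before the perturbation, its principal submatrix for the nodes $p_0,q_0$ is irreducible. That submatrix maps the all-ones vector to a vector whose only nonzero entry is $\delta^1_{q_0}/2>0$. By the Perron–Frobenius theorem, the submatrix, and hence the full Jacobian, has a positive eigenvalue. This property persists under small perturbations, and it gives the Jacobian of (2) an eigenvalue larger than $1$.

## VI. Numerical Example

We illustrate the cancellation on which the cell is based. For $P=P_*$, the functions in (9) are
$$f=\sigma+1+\frac{54}\sigma+\frac1{\sigma-1},\qquad m=\frac3{2197}\Big(190+\frac{13}{\sigma-1}\Big),$$
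$$g=\frac4{85293}\Big(512\sigma-\frac{256}{13}+\frac{27}{4\sigma}-\frac1{\sigma-1}\Big).$$
The functions $1/f+m/(f-b_*)$ and $g$ agree at $\sigma=3/2$, together with their first eight derivatives. Even at $\sigma=2$, their values are
$$\frac{59608}{1262599}\approx0.047210555\qquad\text{and}\qquad\frac{104695}{2217618}\approx0.047210566.$$
The difference is $-1/98034462$, as (9) predicts. The nine solutions of a cell thus depend on finely tuned rates, and Theorem 2 makes no claim about the size of its open set.

## VII. Conclusion

We showed that the maximum number of nondegenerate coexistence equilibria of the bivirus SIS model on $n$ nodes is $\Theta(3^n)$, in both discrete and continuous time. The upper bound counts complex solutions. The lower bound shows that requiring positive solutions, nonnegative rates and strong connectivity costs only a constant factor.

Three questions remain open: the exact value of $N(n)$ for $n\ge3$, the maximum number of stable coexistence equilibria, and the growth rate for three or more viruses.
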